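\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\CH}{\mathcal{H}}
\newcommand{\CG}{\mathcal{G}}
\newcommand{\CR}{\mathcal{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[1]{\left\langle#1\right\rangle}
\newcommand{\tn}[1]{{\vert\kern-0.25ex\vert\kern-0.25ex\vert #1\vert\kern-0.25ex\vert\kern-0.25ex\vert}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}{Assumption}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]

\title{Long-time asymptotic expansions for normalized shallow neural networks and their optimal horizon}
\author{Claude}
\date{Autonomous unpublished manuscript}

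\begin{document}
\maketitle

\begin{abstract}
Yu and Spiliopoulos expanded, in powers of $N^{\gamma-1}$, the output of a shallow network with $N$ hidden units that is normalized by $N^{-\gamma}$ and trained by stochastic gradient descent. They proved the first two cases of the expansion, for a fixed data set and bounded training time. We determine how long the expansion remains valid. Suppose that the initial hidden weights lie in a convex body on which their density is bounded below. Then, for every compactly supported data distribution and every $\gamma\in[1/2,1)$, the expansion holds to all orders up to time $N^{2(1-\gamma)-\eta}$, and enough terms reduce the remainder to $N^{-1/2+\eta}$. No spectral assumption is needed, and both exponents are optimal. This horizon is the square of the one given by the tight general bound for lazy training. For arbitrary initial laws we show that the optimal exponent is $1-\gamma$. Our remainder estimate adapts to the loss curve of the limit, so it gives longer horizons for regular targets. It also covers test inputs.
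\end{abstract}

\section{Introduction}

Infinite-width limits are among the main tools for describing the training of neural networks. Corrections to these limits are usually derived with the training time held fixed. Yet the questions asked of them, such as the size of the bias and of the variance of a trained network, concern long times. This paper studies the corrections when the training time grows as a power of the width.

We work with the model of Yu and Spiliopoulos \cite{YS}. For $\theta=(c,w)\in\R^{1+d}$ put $\phi_x(\theta)=c\,\sigma(w\cdot x)$. The network and its training rule are
\begin{equation}\label{sgd}
g^N_k(x)=\frac1{N^\gamma}\sum_{i=1}^N\phi_x(\theta^i_k),\qquad
\theta^i_{k+1}=\theta^i_k+\frac{\alpha^N}{N^\gamma}\big(y_k-g^N_k(x_k)\big)\nabla\phi_{x_k}(\theta_k^i).
\end{equation}
Here $\gamma\in[1/2,1)$, the learning rate is $\alpha^N=\alpha N^{2\gamma-2}$ with $\alpha>0$, and the samples $(x_k,y_k)$ are i.i.d.\ with law $\pi$. The output at time $t$ is $h^N_t=g^N_{\lfloor Nt\rfloor}$. The value $\gamma=1/2$ is the neural tangent kernel scaling \cite{JGH}, and $\gamma=1$ is the mean field scaling \cite{SS}. The main result of \cite{YS} is the expansion
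\begin{equation}\label{expansion}
h^N_t\approx\sum_{j=0}^{\nu-1}N^{-j(1-\gamma)}Q^j_t+N^{-(\gamma-1/2)}e^{-At}\CG,
\qquad \gamma\in\Big(\frac{2\nu-1}{2\nu},\frac{2\nu+1}{2\nu+2}\Big),
\end{equation}
with deterministic coefficients $Q^j$, the limiting kernel $A$ and a Gaussian vector $\CG$. It is proved there for $\nu=1,2$, as a limit theorem on a fixed interval $[0,T]$ and for a fixed finite data set. The cases $\nu\ge3$ are derived formally.

We address three questions.
\begin{enumerate}
\item Until what time does \eqref{expansion} describe the network, when $\pi$ is arbitrary and $A$ has no spectral gap?
\item How large is the remainder during that time?
\item How do the answers depend on the target function and on the initialization?
\end{enumerate}

The general theory of lazy training suggests an answer to the first question. For gradient flow, it bounds the error of the leading order approximation by a multiple of $tN^{\gamma-1}$, and this is tight among smooth models \cite{BL}. We show that $N^{1-\gamma}$ is indeed the horizon, at every order, if the initial law is arbitrary. However, when the hidden weights are drawn uniformly from a cube or a ball, the expansion lasts much longer. For every $\nu$, every $\eta>0$ and every compactly supported $\pi$, its remainder in $L^2(\pi)$ is at most
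\begin{equation}\label{headline}
N^{\eta}\Big[\big(N^{\gamma-1}\sqrt{1+t}\,\big)^{\nu}+N^{-1/2}\Big]
\qquad\text{for all } t\le N^{2(1-\gamma)-\eta}.
\end{equation}
The stochastic part of this bound does not grow with $t$. At times of order $N^{2(1-\gamma)}$ the expansion can fail, however many terms are kept. Our main theorem is more precise than \eqref{headline}: it replaces $t$ by the excess loss that the limit accumulates up to time $t$.

The reason for the gain is as follows. Each neuron follows the gradient of a smooth potential determined by the residual. The kernel measures the mean square of this gradient over the initial weights, while the nonlinear effects involve higher derivatives. If the initial weights fill a convex body, interpolation bounds the higher derivatives by the mean square, with a small loss. The change of the kernel is then small \emph{relative to the kernel itself}, down to eigenvalues of order $1/t$. Relative perturbations accumulate only logarithmically in time.

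Section \ref{S:main} contains the assumptions and the results. Section \ref{S:compare} compares them with earlier work, Section \ref{S:discuss} discusses consequences and limitations, and Section \ref{S:concl} concludes. All proofs are in the appendices. Appendix \ref{A:reduce} reduces the upper bounds to one proposition, whose deterministic and stochastic parts are proved in Appendices \ref{A:flow} and \ref{A:sgd}. Appendix \ref{A:sharp} proves optimality.

\section{Assumptions, notation and main results}\label{S:main}

\begin{assumption}\label{as1}
There is a constant $R<\infty$ for which the following hold.
\begin{enumerate}
\item The function $\sigma$ is smooth and bounded, and each of its derivatives is bounded.
\item The law $\pi$ of $(X,Y)$ is supported in $\{|x|\le R\}\times[-R,R]$.
\item The initial parameters $\theta^i_0$ are i.i.d.\ copies of $(C_0,W_0)\sim\mu_0$, independent of the samples, with $|C_0|\le R$, $\E[C_0\mid W_0]=0$ and $\E|W_0|\le R$.
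\end{enumerate}
\end{assumption}

Thus $\pi$ may be an empirical measure of any size, or a population distribution with noisy labels. Let $\CH$ be the $L^2$ space of the law of $X$, with norm $\|\cdot\|$. We set
\[
\eps=N^{\gamma-1},\qquad \delta=N^{1/2-\gamma},\qquad \hat Y(x)=\E[Y\mid X=x],\qquad \varsigma^2=\E\big(Y-\hat Y(X)\big)^2 ,
\]
so that $\eps\delta=N^{-1/2}$ and $\delta\le1$. The initial output is $h^N_0=\delta\CG^N$, where $\CG^N(x)=N^{-1/2}\sum_i\phi_x(\theta^i_0)$. For fixed $\pi$, this converges in distribution in $\CH$ to the Gaussian element $\CG$. We write $\mu^N_t$ for the empirical measure of the parameters at step $\lfloor Nt\rfloor$.

A \emph{test function} is a smooth $f:\R^{1+d}\to\R$ which, together with each of its derivatives, is bounded on every strip $\{|c|\le R'\}$. If $f$ is a test function, so is $C^f_x=\nabla f\cdot\nabla\phi_x$. The limiting kernel is the nonnegative operator on $\CH$ given by
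\[
(Ar)(x)=\alpha\int\ip{\nabla\phi_x\cdot\nabla\phi_{x'},\mu_0}r(x')\,\pi(dx',dy).
\]
The coefficients of \cite{YS} are determined by $l^0_t(f)=\ip{f,\mu_0}$ and
\begin{equation}\label{recursion}
l^{j+1}_t(f)=\alpha\int_0^t\!\!\int\Big[y\,l^j_s(C^f_{x'})-\sum_{i=0}^jQ^i_s(x')\,l_s^{j-i}(C^f_{x'})\Big]\pi(dx',dy)\,ds,
\qquad Q^j_t(x)=l^{j+1}_t(\phi_x).
\end{equation}
Indeed, the choice $f=\phi_x$ gives a linear equation for $Q^j$, after which $l^{j+1}$ is explicit. The limit of the output is $h_t=Q^0_t=(I-e^{-At})\hat Y$.

We estimate the remainders of the expansions of the output and of the empirical measure:
\begin{align*}
\CR^{\nu}_t&=h^N_t-\sum_{j=0}^{\nu-1}\eps^jQ^j_t-\delta e^{-At}\CG^N,\\
\CR^{\nu}_t(f)&=\frac1\eps\ip{f,\mu^N_t-\mu^N_0}-\sum_{j=0}^{\nu-1}\eps^jl^{j+1}_t(f)
+\delta\alpha\int_0^t\!\!\int(e^{-As}\CG^N)(x')\ip{C^f_{x'},\mu_0}\pi(dx',dy)\,ds .
\end{align*}
The number $\CR^\nu_t(\phi_x)$ is the remainder of the output at the input $x$, which need not belong to the support of the data.

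The main theorem uses one more assumption. Its second alternative is the positivity under which \cite{YS} studies the decay of the coefficients. Its first alternative places no condition on the data.

\begin{assumption}\label{as2}
One of the following holds.
\begin{enumerate}
\item[(a)] There is a nonempty bounded open convex set $\Omega\subset\R^d$ such that $W_0\in\overline\Omega$ almost surely, and the law of $W_0$ dominates a positive multiple of Lebesgue measure on $\Omega$.
\item[(b)] The distribution $\pi$ is fixed, $X$ takes finitely many values, and $A$ is positive definite.
\end{enumerate}
\end{assumption}

The expansion parameter turns out to be $\eps D_t$, where
\begin{equation}\label{Dt}
D_t=\Big(1+\int_0^t\|\hat Y-h_s\|^2\,ds\Big)^{1/2}\le\sqrt{1+R^2t}.
\end{equation}

\begin{theorem}\label{main}
Let Assumptions \ref{as1} and \ref{as2} hold. Fix $\nu,p\in\mathbb N$, $\eta>0$ and a test function $f$. There is $N_0$ such that, for $N\ge N_0$ and $\gamma\in[1/2,1)$, the following holds with probability at least $1-N^{-p}$. For all $t\in[0,N]$ satisfying
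\begin{equation}\label{range}
\eps\Big(D_t+\frac{\varsigma\,t}{\sqrt N}\Big)\le N^{-\eta},
\end{equation}
we have
\begin{equation}\label{mainbound}
\sqrt{1+t}\;\|\CR^\nu_t\|+|\CR^\nu_t(f)|\le N^{\eta}\Big[D_t\,(\eps D_t)^\nu+\frac{D_t+\varsigma\sqrt t}{\sqrt N}\Big].
\end{equation}
Under Assumption \ref{as2}(a), $N_0$ depends on $\pi$ only through $R$. In particular, the data may vary with $N$.
\end{theorem}

The worst case in \eqref{Dt} gives the bound announced in the introduction.

\begin{corollary}\label{cor}
Let Assumptions \ref{as1} and \ref{as2}(a) hold, and fix $\gamma\in[1/2,1)$, $\nu,p\in\mathbb N$ and $\eta\in(0,2-2\gamma)$. For large $N$, uniformly in $\pi$, the bound \eqref{headline} on $\|\CR^\nu_t\|$ holds with probability at least $1-N^{-p}$. If $\nu\ge1/\eta$, then with the same probability
\[
\sup_{t\le N^{2(1-\gamma)-\eta}}\Big\|h^N_t-\sum_{j=0}^{\nu-1}\frac{Q^j_t}{N^{j(1-\gamma)}}-\frac{e^{-At}\CG^N}{N^{\gamma-1/2}}\Big\|\le N^{-1/2+\eta}.
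\]
\end{corollary}

Without Assumption \ref{as2}, the expansion holds on a shorter interval.

\begin{theorem}\label{general}
Let Assumption \ref{as1} hold. Fix $\nu,p\in\mathbb N$, $\eta>0$ and a test function $f$. There are $C$ and $N_0$, depending on $\pi$ and $\mu_0$ only through $R$, such that for $N\ge N_0$ and $\gamma\in[1/2,1)$, with probability at least $1-N^{-p}$,
\[
\|\CR^\nu_t\|+\frac{|\CR_t^\nu(f)|}{\sqrt{1+t}}\le(\log N)^C\Big[\big(\eps(1+t)\big)^\nu+\frac{1+t}{\sqrt N}\Big]
\qquad\text{whenever } 1+t\le N^{1-\gamma-\eta}.
\]
\end{theorem}

The last result shows that the exponents $2(1-\gamma)$, $1-\gamma$ and $1/2$ cannot be increased.

\begin{theorem}\label{sharp}
Let $d=\alpha=1$, $\gamma\in[1/2,1)$ and $\nu\in\mathbb N$. Let $\sigma$ and $\mu_0$ satisfy Assumption \ref{as1}, with $\sigma(0)=0$ and $\sigma'(0)=1$. There are $\beta,c_*>0$ for which the following hold.

\smallskip\noindent Case 1. Let Assumption \ref{as2}(a) hold with $\E(C_0^2+W_0^2)=1$, and let $y_N\in(0,1]$. There are noiseless data distributions $\pi_N$, with uniformly bounded supports, such that at time $t_N=\beta^2y_N^{-2}N^{2(1-\gamma)}$
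\[
\eps D_{t_N}\asymp1,\qquad D_{t_N}/\sqrt{t_N}\asymp y_N,\qquad \|\CR^\nu_{t_N}\|/y_N\to c_*\quad\text{in probability}.
\]

\noindent Case 2. Let $\sigma$ be odd with period one, let $C_0=0$, and let $W_0$ be uniform on $\{-1,1\}$. There are noiseless data distributions $\pi_N$, with uniformly bounded supports, and times $t_N\sim\beta N^{1-\gamma}$ such that $\|\CR^\nu_{t_N}\|\to c_*$ in probability.

\smallskip\noindent Case 3. Let $\sigma=\tanh$, let $C_0=0$, let $W_0$ be uniform on $[-1,1]$, and let $\pi$ be the point mass at $(1,1)$. If $\nu(1-\gamma)>1/2$, then $\sqrt N\,\CR^\nu_1$ converges in distribution to a nondegenerate Gaussian variable.
\end{theorem}

With $y_N=1$, Case 1 gives an error of order one at time $\beta^2N^{2(1-\gamma)}$, for instance for $\tanh$ with uniform initialization. With smaller $y_N$, it shows that the remainder can reach the size $D_t/\sqrt t$ of the residual itself as soon as $\eps D_t$ is of order one.

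\section{Comparisons to earlier results}\label{S:compare}

\subsection{Expansions on a fixed time interval}

Fix $T$, $\pi$ and $\gamma\in(\frac{2\nu-1}{2\nu},\frac{2\nu+1}{2\nu+2}]$. Then $\eps^\nu\le\delta$, with equality only at the right endpoint. Theorem \ref{general}, applied with $\nu+1$ terms, gives
\[
N^{\gamma-1/2}\Big(h^N_t-\sum_{j<\nu}\eps^jQ^j_t\Big)\ \Longrightarrow\ e^{-At}\CG+\mathbf 1_{\{\gamma=\frac{2\nu+1}{2\nu+2}\}}Q^\nu_t
\]
as processes on $[0,T]$. For $\nu=1,2$ these are the fluctuation limits proved in \cite{YS}. The extension to deeper networks in \cite{YS2} also concerns a fixed data set and a fixed interval. In \cite{YS} the coefficients are shown to decay as $t\to\infty$ when $A$ is positive definite. That limit is taken after $N\to\infty$, so it does not control the remainder at times that grow with $N$.

\subsection{Approximations over long times}

In the language of lazy training, \eqref{sgd} is a mean field network whose output is multiplied by $1/\eps$. Without a conditioning assumption, Chizat, Oyallon and Bach \cite{COB} bound the distance between gradient flow and its linearization by $O(\eps t^2)$. Boix-Adser\`a and Littwin \cite{BL} improve this to $O(\eps t)$, apply it to shallow networks, and prove tightness with a scalar quadratic model. Theirs is the closest earlier result. Theorem \ref{general} reaches their horizon, up to $N^\eta$, at all orders and for stochastic gradient descent. Corollary \ref{cor} replaces $\eps t$ by $\eps\sqrt t$. This is compatible with their lower bound, because we use the spread of the initial weights and the smoothness of $\sigma$ in fixed dimension.

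For $\gamma=1/2$ and gradient flow on a finite data set, higher order approximations are given by the neural tangent hierarchy of Huang and Yau \cite{HY} and by the Taylorized training of Bai et al.\ \cite{Bai}. The truncation theorem of \cite{HY} covers deep networks. It requires a lower bound on the kernel and applies to times below $\sqrt N$. For shallow networks, Corollary \ref{cor} reaches time $N^{1-\eta}$ with no such lower bound.

Cao, Guo and Shi \cite{CGS} obtain learning rates for online stochastic gradient descent at polynomial width, by comparison with the kernel method. For $\gamma=1$, Glasgow and Bruna \cite{GB} use the decay of the limiting loss to control the finite-width error uniformly in time, and $D_t$ plays a related role here. These two works concern the leading order.

\subsection{Origin of the tools}

The recursion \eqref{recursion} is from \cite{YS}. The rescaled mean field flow of Appendix \ref{A:flow} appears in \cite{COB,MMM}, and coupling with independent particles is classical \cite{Sz}. Measuring features in the norm given by a regularized inverse of the kernel is the leverage score method of random feature regression \cite{Bach,RR}. Lemma \ref{leverage} is a standard local polynomial argument. Our contribution is to apply these norms to all derivatives of moving features, and to combine them with estimates that decay like $1/t$. The examples of Theorem \ref{sharp} rest on the known conservation law for linear networks \cite{Saxe}, and Case 2 is a network version of the example in \cite{BL}.

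\section{Further discussion of the theoretical results}\label{S:discuss}

In the first two items we suppose that Assumption \ref{as2}(a) holds.
\begin{itemize}
\item \emph{Regular targets.} If $\hat Y=A^sg$ with $\|g\|\le C$ and $0\le s\le1/2$, the spectral theorem gives $D_t\le C'(1+t)^{1/2-s}$. For noiseless labels the exponent of the horizon becomes $\min\{1,\,2(1-\gamma)/(1-2s)\}$. When $s=1/2$, the remainder is at most $N^\eta(\eps^\nu+N^{-1/2})$ at any given input, and smaller by a factor $\sqrt{1+t}$ in $\CH$, throughout the first $N^2$ steps.

\item \emph{Dependence of the fluctuations on $\gamma$.} The estimate \eqref{zbound} below gives $\|\delta e^{-At}\CG^N\|\le N^{\eta}\delta/\sqrt{1+t}$. This is the only term of the expansion through which a larger $\gamma$ reduces the fluctuations. The ratio $\delta/\sqrt t$ equals $N^{-1/2}$ exactly at $t=N^{2(1-\gamma)}$. So near the horizon of Corollary \ref{cor} the fluctuations are of order $N^{-1/2+O(\eta)}$ at most, for every $\gamma$.

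\item \emph{Limitations.} The horizons are optimal up to factors $N^\eta$ and in the worst case over the data; the distributions in Cases 1 and 2 of Theorem \ref{sharp} depend on $N$. We do not claim that the restriction $t\le N$, or the term $\varsigma t/\sqrt N$ in \eqref{range}, is necessary. Neither is active in Corollary \ref{cor}. The constants depend on $d$. Gaussian hidden weights are covered by Theorem \ref{general} and by Assumption \ref{as2}(b), but not by Assumption \ref{as2}(a).
\end{itemize}

\section{Conclusions}\label{S:concl}

The expansion \eqref{expansion} remains valid for training times that are polynomial in the width, whatever the data distribution. The exponent of the horizon is $1-\gamma$ for general initial laws and $2(1-\gamma)$ for laws that fill a convex body. In the latter case the expansion proceeds in powers of $N^{\gamma-1}D_t$, and its stochastic remainder stays at the Monte Carlo scale, up to a factor $N^\eta$.

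\appendix

\section{Proof of Theorems \ref{main} and \ref{general}: Reduction to a General Remainder Bound}\label{A:reduce}

\subsection{Conventions and the General Bound}

We replace $t$ by $\alpha t$. This removes $\alpha$ from $A$, from \eqref{recursion} and from $\CR^\nu_t(f)$, and changes $1+t$ and $D_t$ by bounded factors. Step $k$ now takes place at time $t_k=k\kappa$, where $\kappa=\alpha/N$.

We write $a\lesssim b$ if $a\le C(\log N)^Cb$. Unless stated otherwise, constants $C$ depend only on $\sigma,\alpha,R,d,\nu,p,\eta,f$, and $N$ is large in terms of these quantities. Hence a finite $a\ge0$ with $a\lesssim N^{-\eta/2}a+b$ satisfies $a\lesssim b$. We refer to this step as absorption.

Fix a horizon $\tau\in[1,2(1+\alpha)N]$, and define two mutually dual Hilbert norms on $\CH$:
\[
\|r\|_+=\|(A+\tau^{-1})^{1/2}r\|,\qquad \|r\|_-=\|(A+\tau^{-1})^{-1/2}r\| .
\]
Since $A$ is bounded,
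\begin{equation}\label{norms}
\|r\|_+\le C\|r\|,\qquad \|r\|\le C\|r\|_-,\qquad \|r\|\le\sqrt\tau\,\|r\|_+,\qquad\|r\|_-\le\sqrt\tau\,\|r\|.
\end{equation}
For an operator $K$ let $\|K\|_\pm=\sup\{\|Kr\|_-:\|r\|_+\le1\}$. Then $\|A\|_\pm\le1$.

The potential of $r\in\CH$ is $V_r(\theta)=\int r(x)\phi_x(\theta)\pi(dx,dy)$. It satisfies $\ip{Ar,r}=\ip{|\nabla V_r|^2,\mu_0}$. The initial law enters the proof through the condition
\begin{equation}\label{lev}
|\nabla^jV_r(\theta)|\le\Lambda\|r\|_+\quad\text{for all } r\in\CH,\ \ 0\le j\le\nu+2,\ \ \operatorname{dist}(\theta,\operatorname{supp}\mu_0)\le\omega .
\end{equation}

\begin{proposition}\label{master}
Let Assumption \ref{as1} and \eqref{lev} hold, with $\Lambda\ge1$ and $0<\omega\le1$. Let $D\ge\max\{\Lambda,\|\hat Y\|_-\}$, and put
\[
\ell=D+\varsigma\tau/\sqrt N,\qquad \Sigma=D+\varsigma\sqrt\tau .
\]
Suppose that
\begin{equation}\label{small}
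\eps\Lambda\ell\le\omega N^{-\eta}.
\end{equation}
Then, with probability at least $1-N^{-p}$, for all $t\le\tau$,
\[
\sqrt{1+t}\;\|\CR^\nu_t\|+|\CR^\nu_t(f)|\lesssim D(\eps\Lambda D)^\nu+\Lambda^2\Sigma/\sqrt N .
\]
\end{proposition}

The proposition is the sum of the estimate \eqref{taylor} and Lemma \ref{fluct}.

\subsection{Derivatives of the Potential}

\begin{lemma}\label{leverage}
Condition \eqref{lev} holds with the following parameters.
\begin{enumerate}
\item Always, with $\omega=1$ and $\Lambda=C\sqrt\tau$.
\item Under Assumption \ref{as2}(b), with $\omega=1$ and a constant $\Lambda$ that depends on the smallest eigenvalue of $A$.
\item Under Assumption \ref{as2}(a), for any $a>0$, with $\omega=N^{-a}$ and $\Lambda=CN^{a(\nu+2+d/2)}$. Here $C$ also depends on $a$ and on the law of $W_0$, but not on $\pi$.
\end{enumerate}
\end{lemma}

\begin{proof}
On the strip $|c|\le R+1$ we have $|\nabla^jV_r|\le C\|r\|$. The first claim follows from \eqref{norms}. The second follows because $\|r\|\le C\|r\|_+$ under (b).

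For the third, write $V_r(c,w)=cS_r(w)$, where $S_r(w)=\int r(x)\sigma(w\cdot x)\pi(dx,dy)$. Since $\partial_cV_r=S_r$,
\[
\|S_r\|^2_{L^2(\Omega)}\le C\,\E S_r(W_0)^2\le C\ip{Ar,r}\le C\|r\|_+^2 .
\]
Choose an integer $n\ge\max\{\nu+3,1/(2a)\}$. On all of $\R^d$ we have $|\nabla^nS_r|\le C\|r\|\le C\sqrt N\|r\|_+$.

Let $w$ be within distance $\omega$ of a point $w'\in\overline\Omega$. Contract a fixed ball of $\Omega$ towards $w'$ by the factor $\omega/(1+\operatorname{diam}\Omega)$. By convexity we obtain a ball $B\subset\Omega\cap B(w,2\omega)$ whose radius is a fixed multiple of $\omega$. Let $P$ be the Taylor polynomial of $S_r$ at $w$ of degree $n-1$. On $B$,
\[
|S_r-P|\le C\omega^n\sqrt N\|r\|_+\le C\|r\|_+ ,
\]
so $\|P\|_{L^2(B)}\le C\|r\|_+$. Rescale $B$ to the unit ball, which places $w$ in a ball of fixed radius. Equivalence of norms on polynomials of degree less than $n$ gives, for $j\le\nu+2$,
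\[
|\nabla^jS_r(w)|=|\nabla^jP(w)|\le C\omega^{-j-d/2}\|P\|_{L^2(B)}\le C\omega^{-(\nu+2+d/2)}\|r\|_+ .
\]
The claim follows because $|c|\le R+1$.
\end{proof}

\subsection{Proofs of Theorem \ref{main}, Corollary \ref{cor} and Theorem \ref{general}}

Given $t$, let $\tau$ be the smallest power of two with $\tau\ge\max\{1,t\}$. Only $O(\log N)$ values of $\tau$ occur. We apply Proposition \ref{master} to each of them, with $(\eta/2,p+1)$ in place of $(\eta,p)$, and take a union bound.

For Theorem \ref{main}, note that $\int_0^\tau e^{-2\lambda s}ds\ge e^{-2}(\lambda+\tau^{-1})^{-1}$ for $\lambda\ge0$. By the spectral theorem,
\[
\|\hat Y\|_-^2\le e^2\int_0^\tau\|e^{-As}\hat Y\|^2ds\le e^2D_\tau^2 .
\]
The integrand is bounded and nonincreasing, so $D_\tau\le CD_t$. Take $\omega,\Lambda$ from part 2 or 3 of Lemma \ref{leverage}, and $D=e\Lambda D_\tau$. By \eqref{range}, $\eps\Lambda\ell\le C\Lambda^2N^{-\eta}$. This is at most $\omega N^{-\eta/2}$ when $a$ is small in terms of $\eta,\nu,d$. The bound of the proposition exceeds the bracket in \eqref{mainbound} by a factor of at most $C(\log N)^C\Lambda^{2\nu+1}$, which is below $N^\eta$ for small $a$.

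For Corollary \ref{cor}, if $t\le N^{2(1-\gamma)-\eta}$ then $\eps D_t\le C\eps\sqrt{1+t}\le CN^{-\eta/2}$ and $\eps t/\sqrt N\le\eps^2t\le N^{-\eta}$. Apply Theorem \ref{main} with $\eta/3$ and divide by $\sqrt{1+t}$. If $\nu\ge1/\eta$, then $(\eps\sqrt{1+t})^\nu\le CN^{-1/2}$.

For Theorem \ref{general}, take $\omega=1$ and $\Lambda=D=C\sqrt\tau$. Then $\ell$ and $\Sigma$ are $O(\sqrt\tau)$, and the proposition gives the claim. \qed

\section{Expansion of the Deterministic Flow}\label{A:flow}

The hypotheses of Proposition \ref{master} are in force in this appendix and the next.

\subsection{A Linear Estimate}

For paths on an interval $[0,T]\subset[0,\tau]$ define
\[
\tn{r}=\sup_t\max\big\{(1+t)\|r_t\|_+,\ \sqrt{1+t}\,\|r_t\|\big\},\qquad \tn{F}_*=\sup_t\,(1+t)\|F_t\|_- .
\]
We use the same notation for sequences indexed by the times $t_k$. Note that
\begin{equation}\label{L1}
\int_0^T\|r_t\|_+\,dt\lesssim\tn r,\qquad \kappa\sum_k\|r_k\|_+\lesssim\tn r .
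\end{equation}

\begin{lemma}\label{linear}
Suppose that $\|K_t-A\|_\pm\le3N^{-\eta/2}$ on $[0,T]$. Every solution of
\[
\dot r_t=-K_tr_t+F_t\qquad\text{or of}\qquad r_{k+1}=(I-\kappa K_{t_k})r_k+\kappa F_k
\]
satisfies $\tn r\lesssim\|r_0\|_-+\tn F_*$. In the discrete case, the bound up to index $n$ involves only $F_0,\dots,F_{n-1}$.
\end{lemma}

\begin{proof}
For $t\le\tau$ and $\lambda$ in the spectrum of $A$ we have $(\lambda+\tau^{-1})e^{-\lambda t}\le C/(1+t)$. Therefore
\[
\|e^{-At}b\|_+\le C(1+t)^{-1}\|b\|_-,\qquad \|e^{-At}b\|\le C(1+t)^{-1/2}\|b\|_- .
\]
The same bounds hold for $(I-\kappa A)^k$ at $t=t_k$, since $0\le1-\kappa\lambda\le e^{-\kappa\lambda}$. Splitting the integral at $t/2$ gives
\begin{equation}\label{conv}
\int_0^t\frac{ds}{(1+t-s)^q(1+s)}\le\frac{C\log(2+t)}{(1+t)^q},\qquad q\in\{1/2,1\},
\end{equation}
and likewise for Riemann sums. Duhamel's formula proves the lemma when $K_t=A$. In general, add $(A-K_t)r_t$ to the forcing. Its norm is at most $3N^{-\eta/2}\tn r$, which can be absorbed.
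\end{proof}

\subsection{The Flow and Its Taylor Coefficients}

For a bounded vector field $a:\operatorname{supp}\mu_0\to\R^{1+d}$ define
\[
(J(a)r)(\theta)=\nabla V_r(\theta+a(\theta)),\qquad \ip{K(a)r,r'}=\int J(a)r\cdot J(a)r'\,d\mu_0 .
\]
Then $K(0)=A$. We measure vector fields, and linear maps from $\CH$ to vector fields, by
\[
[a]=\max\big\{\|a\|_{L^2(\mu_0)},\ \Lambda^{-1}\sup|a|\big\},\qquad [J]=\sup_{\|r\|_+\le1}[Jr].
\]
If $\sup|a|\le\omega$ and $\sup|a'|\le\omega$, then \eqref{lev} and the mean value theorem give
\begin{equation}\label{lip}
\begin{gathered}
{}[J(a)]^2\le\max\{1,\|K(a)\|_\pm\},\qquad [J(a)-J(a')]\le\Lambda[a-a'],\\
\|K(a)-K(a')\|_\pm\le\big([J(a)]+[J(a')]\big)\Lambda[a-a'] .
\end{gathered}
\end{equation}

For a real parameter $\lambda$ consider the system
\begin{equation}\label{flow}
\dot u_t=J(\lambda u_t)\bar r_t,\qquad \dot{\bar r}_t=-K(\lambda u_t)\bar r_t,\qquad u_0=0,\quad\bar r_0=\hat Y
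\end{equation}
in $C_b(\operatorname{supp}\mu_0;\R^{1+d})\times\CH$. Its right side is smooth in $(\lambda,u,\bar r)$, with derivatives bounded on bounded sets. Since $K\ge0$, we have $\|\bar r_t\|\le R$. So the $c$-component of $\dot u_t$ is bounded, and its $w$-component grows at most linearly in $t$. The solution is therefore global and smooth in $\lambda$.

Let $\bar\mu^\lambda_t$ be the image of $\mu_0$ under $\theta\mapsto\theta+\lambda u_t(\theta)$, and let $H^\lambda_t=\hat Y-\bar r_t$. The chain rule and $\ip{\phi_x,\mu_0}=0$ give
\[
\frac d{dt}\ip{f,\bar\mu^\lambda_t}=\lambda\int\big(y-H^\lambda_t(x')\big)\ip{C^f_{x'},\bar\mu^\lambda_t}\pi(dx',dy),\qquad
\lambda H^\lambda_t(x)=\ip{\phi_x,\bar\mu^\lambda_t}.
\]
Differentiating at $\lambda=0$ produces \eqref{recursion}. Hence $l^j_t(f)$ and $Q^j_t$ are the Taylor coefficients at $\lambda=0$ of $\ip{f,\bar\mu^\lambda_t}$ and $H^\lambda_t$.

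\begin{lemma}\label{derivs}
Put $L=\Lambda D$ and $\partial=\partial/\partial\lambda$. For $\lambda\in[0,\eps]$ and $0\le j\le\nu+1$ we have, on $[0,\tau]$,
\[
\tn{\partial^j\bar r}+\sup_t\,[\partial^ju_t]\lesssim DL^j .
\]
Moreover $\sup|\lambda u_t|\le\omega$, $[J(\lambda u_t)]\le2$ and $\|K(\lambda u_t)-A\|_\pm\lesssim\eps L$.
\end{lemma}

\begin{proof}
Write $a_t=\lambda u_t$, $J_t=J(a_t)$ and $K_t=K(a_t)$. Consider the maximal initial interval on which $\Lambda[a_t]\le\omega N^{-\eta/2}$. There, \eqref{lip} gives $[J_t]\le2$ and $\|K_t-A\|_\pm\le3\Lambda[a_t]$. Lemma \ref{linear} gives $\tn{\bar r}\lesssim D$, and \eqref{L1} gives $[u_t]\lesssim D$. So $\Lambda[a_t]\lesssim\eps L\le\omega N^{-\eta}$, and by continuity the interval is all of $[0,\tau]$. This proves the case $j=0$ and the last sentence of the lemma.

Let $j\ge1$, and assume the bound for all smaller orders. Put $\Xi=\eps\Lambda\sup_t[\partial^ju_t]$, which is finite. From $\partial^ia=\lambda\partial^iu+i\partial^{i-1}u$ and $\eps L\le1$ we get
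\[
\Lambda[\partial^ia_t]\lesssim L^i\quad(1\le i<j),\qquad \Lambda[\partial^ja_t]\lesssim\Xi+L^j .
\]
By the chain rule, $(\partial^iJ_t)r$ is a linear combination of terms
\[
\nabla^{q+1}V_r(\theta+a_t)\big(\partial^{i_1}a_t,\dots,\partial^{i_q}a_t\big),\qquad i_1+\dots+i_q=i,\quad i_m\ge1 .
\]
Use \eqref{lev}, and bound all factors but one in the supremum norm. The norm $[\,\cdot\,]$ of such a term is then at most $\|r\|_+\prod_m\big(\Lambda[\partial^{i_m}a_t]\big)$. With the Leibniz rule for $K_t$, this gives
\[
[\partial^iJ_t]+\|\partial^iK_t\|_\pm\lesssim L^i\quad(i<j),\qquad [\partial^jJ_t]+\|\partial^jK_t\|_\pm\lesssim\Xi+L^j .
\]

The path $\partial^j\bar r$ starts at zero and solves the equation of Lemma \ref{linear} with forcing $-\sum_{i=1}^j\binom ji(\partial^iK_t)\partial^{j-i}\bar r_t$. Hence $\tn{\partial^j\bar r}\lesssim D(\Xi+L^j)$. Next,
\[
\partial^ju_t=\sum_{i=0}^j\binom ji\int_0^t(\partial^iJ_s)\,\partial^{j-i}\bar r_s\,ds ,
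\]
so $[\partial^ju_t]\lesssim D(\Xi+L^j)$ by \eqref{L1}. It follows that $\Xi\lesssim\eps L(\Xi+L^j)$. Absorption gives $\Xi\lesssim L^j$, which completes the induction.
\end{proof}

The same chain rule estimate, with $f$ in place of $\nabla V_r$, gives $|\partial^{\nu+1}\ip{f,\bar\mu_t^\lambda}|\lesssim L^{\nu+1}/\Lambda=DL^\nu$. By Taylor's formula, for $t\le\tau$,
\begin{equation}\label{taylor}
\sqrt{1+t}\,\Big\|H^\eps_t-\sum_{j<\nu}\eps^jQ^j_t\Big\|+\Big|\frac1\eps\ip{f,\bar\mu^\eps_t-\mu_0}-\sum_{j<\nu}\eps^jl_t^{j+1}(f)\Big|\lesssim D(\eps\Lambda D)^\nu .
\end{equation}

\section{Proof of Proposition \ref{master}: Fluctuations around the Flow}\label{A:sgd}

From now on $\lambda=\eps$ in \eqref{flow}, and $\bar K_t=K(\eps u_t)$. Put
\[
z_t=\delta e^{-At}\CG^N,\qquad \hat r_t=\bar r_t-z_t,\qquad \zeta=(\Sigma+\Lambda^2\ell)/\sqrt N .
\]
A subscript $k$ on a function of time denotes its value at $t_k$. All indices satisfy $t_k\le\tau$, so there are $O(N^2)$ of them. We record that
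\begin{equation}\label{zeta}
\sqrt{\tau/N}\,\Sigma\le C\ell,\qquad \zeta\le C\Lambda^2\Sigma/\sqrt N,\qquad \zeta\le CN^{-\eta/2}D .
\end{equation}
The first two inequalities use $\tau\le CN$. For the third, \eqref{small} and $N^{-1/2}\le\eps$ give $\Lambda^2\ell/\sqrt N\le\Lambda N^{-\eta}$ and $\varsigma^2\tau/N\le R\ell/\sqrt N\le RN^{-\eta}$.

In view of \eqref{taylor} and \eqref{zeta}, it remains to prove the following lemma.

\begin{lemma}\label{fluct}
With probability at least $1-N^{-p}$, for all $t\le\tau$,
\begin{gather}
\sqrt{1+t}\;\|h^N_t-H^\eps_t-z_t\|\lesssim\zeta,\label{fl1}\\
\Big|\frac1\eps\ip{f,\mu^N_t-\mu^N_0}-\frac1\eps\ip{f,\bar\mu^\eps_t-\mu_0}+\int_0^t\ip{\nabla f\cdot\nabla V_{z_s},\mu_0}ds\Big|\lesssim\zeta .\label{fl2}
\end{gather}
\end{lemma}

We use the following form of Pinelis' inequality \cite[Theorem 3.4]{Pin}. If $(m_k)$ are martingale differences in a separable Hilbert space, with $\|m_k\|\le a$ and $\sum_k\E[\|m_k\|^2\mid\text{past}]\le b^2$ almost surely, then
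\begin{equation}\label{pinelis}
\mathbb P\Big(\Big\|\sum_km_k\Big\|\ge s\Big)\le2\exp\Big(-\frac{s^2}{2b^2+2as/3}\Big).
\end{equation}
Thus polynomially many such sums are simultaneously $\lesssim a+b$, outside an event of probability $N^{-p-1}$. We discard a bounded number of events of this kind.

\subsection{The Initialization}

In this appendix, vector fields are families $a=(a^i)_{i\le N}$ attached to the points $\theta^i_0$. The objects $J^N(a)$, $K^N(a)$ and $[\,\cdot\,]$ are defined as before, with the average over $i$ in place of the integral against $\mu_0$. They satisfy \eqref{lip}. We write $(a,a')_N=N^{-1}\sum_ia^i\cdot a'^i$, and set
\[
\bar v^i_k=u_{t_k}(\theta^i_0),\qquad \tilde J_k=J^N(\eps\bar v_k),\qquad \tilde K_k=K^N(\eps\bar v_k).
\]
Outside a discarded event,
\begin{equation}\label{init}
\|\CG^N\|_-\lesssim\Lambda,\qquad \sup_{|x|\le R}|\CG^N(x)|\lesssim1,\qquad \max_k\|\tilde K_k-\bar K_k\|_\pm\lesssim\frac{\Lambda^2}{\sqrt N}.
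\end{equation}
Each bound follows from \eqref{pinelis}. For the first, the functions $x\mapsto\phi_x(\theta^i_0)$ are centered, and their norms $\|\cdot\|_-$ are at most $\Lambda$ by \eqref{lev} with $j=0$. For the second, Markov's inequality bounds the Lipschitz constant of $\CG^N$ by $N^{p+2}$, so a net of polynomial size suffices. For the third, multiply on both sides by $(A+\tau^{-1})^{-1/2}$. Then $\tilde K_k$ becomes an average of i.i.d.\ operators of rank at most $d+1$ and norm at most $\Lambda^2$, and $\bar K_k$ becomes their mean. We apply \eqref{pinelis} in the Hilbert--Schmidt norm.

We condition on an initialization satisfying \eqref{init}. Since $\Lambda^2/\sqrt N\le\eps\Lambda D\le N^{-\eta}$, Lemmas \ref{linear} and \ref{derivs} and \eqref{lip} give
\begin{equation}\label{zbound}
[\tilde J_k]\le2,\qquad \tn z\lesssim\delta\Lambda,\qquad \tn{\hat r}\lesssim D .
\end{equation}

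Next we discretize the flow. By \eqref{norms} and \eqref{lip}, $\|\dot{\bar r}_t\|_+\le C\|\bar r_t\|_+\le C$ and $\|\dot{\bar K}_t\|_\pm\le C\eps\Lambda\le C$. Differentiating \eqref{flow} in time then gives
\[
\|\ddot{\hat r}_t\|_-\le C\big(\|\bar r_t\|_++\|z_t\|_+\big),\qquad \sup|\ddot u_t|\le C\Lambda\|\bar r_t\|_+ .
\]
Since $\dot{\hat r}_t=-\bar K_t\hat r_t-(\bar K_t-A)z_t$, the first of these bounds yields
\begin{equation}\label{hatr}
\hat r_{k+1}=(I-\kappa\bar K_k)\hat r_k-\kappa(\bar K_k-A)z_k+\kappa d_k,\qquad\tn d_*\lesssim\kappa D .
\end{equation}
Define $\hat v_n=\kappa\sum_{k<n}\tilde J_k\hat r_k$. The second bound, together with \eqref{L1} and \eqref{zbound}, yields
\begin{equation}\label{hatv}
\Big[\hat v_n-\bar v_n+\kappa\sum_{k<n}\tilde J_kz_k\Big]\lesssim\kappa\Lambda D,\qquad[\hat v_n-\bar v_n]\lesssim\delta\Lambda,\qquad[\hat v_n]\lesssim D .
\end{equation}
In the middle estimate we used $\kappa D\le\kappa/\eps\le C\delta$.

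\subsection{Evolution of the Pre-limit Process}

Put $v^i_k=(\theta^i_k-\theta^i_0)/\eps$, $r_k=\hat Y-g^N_k$ and $\xi_k=y_k-g^N_k(x_k)$. Put also $J_k=J^N(\eps v_k)$ and $K_k=K^N(\eps v_k)$. The training rule reads
\[
v^i_{k+1}=v^i_k+\kappa\xi_k\nabla\phi_{x_k}(\theta^i_k).
\]
Let $\E_k$ denote the expectation given the initialization and the samples before step $k$. Define the stopping time
\[
\varrho=\min\big\{k:\ [v_k-\hat v_k]>D\ \text{ or }\ \sqrt{1+t_k}\,\|r_k-\hat r_k\|>D\big\},
\]
with $\min\emptyset=\infty$. Since $v_0=\hat v_0$ and $r_0=\hat r_0$, we have $\varrho\ge1$.

Let $k<\varrho$. Then $[v_k]\lesssim D$, so $\max_i|\theta^i_k-\theta^i_0|\le\eps\Lambda[v_k]\le\omega/2$ and $[J_k]\le3$. Also $|g^N_k(x)|\le\delta|\CG^N(x)|+C[v_k]$ for $|x|\le R$. Therefore
\begin{equation}\label{xi}
|\xi_k|\lesssim D\ \ \text{almost surely},\qquad \E_k\xi_k^2=\varsigma^2+\|r_k\|^2\lesssim\frac{\Sigma^2}{1+t_k}.
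\end{equation}
In particular, $\theta^i_{k+1}$ is still within distance $\omega$ of $\theta^i_0$. Taylor's formula for $V_r$ and \eqref{lev} give, for every $r\in\CH$,
\[
\big|\ip{g^N_{k+1}-g^N_k,r}-(J_kr,v_{k+1}-v_k)_N\big|\le C\kappa^2\eps\Lambda\,\xi_k^2\,\|r\|_+ .
\]
It follows that $\|g^N_{k+1}-g^N_k\|_-\le C\kappa|\xi_k|$. Since $\E_k(v_{k+1}-v_k)=\kappa J_kr_k$, we obtain
\begin{equation}\label{doob}
v_{k+1}=v_k+\kappa J_kr_k+\Delta'_k,\qquad r_{k+1}=(I-\kappa K_k)r_k+\kappa q_k+\Delta_k .
\end{equation}
Here $\Delta_k$ and $\Delta'_k$ are martingale differences, and
\begin{equation}\label{jumps}
\|\Delta_k\|_-+[\Delta'_k]\le C\kappa\big(|\xi_k|+\E_k|\xi_k|\big),\qquad
(1+t_k)\|q_k\|_-\lesssim\kappa\eps\Lambda\Sigma^2\lesssim\zeta .
\end{equation}
The last step uses $\kappa\Sigma^2\le C\zeta^2$ and $\eps\Lambda\zeta\le C$.

\subsection{Bounds for the Martingale Terms}

We propagate the noise with the deterministic operators $U_{n,k}=(I-\kappa\bar K_{n-1})\cdots(I-\kappa\bar K_k)$, where $U_{k,k}=I$. Lemma \ref{linear}, started at time $t_k$, gives
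\begin{equation}\label{prop}
\|U_{n,k}b\|_+\lesssim\frac{\|b\|_-}{1+t_n-t_k},\qquad \|U_{n,k}b\|\lesssim\frac{\|b\|_-}{\sqrt{1+t_n-t_k}} .
\end{equation}
Define
\[
Z_n=\sum_{k<n\wedge\varrho}U_{n,k+1}\Delta_k,\qquad M_n=\sum_{k<n\wedge\varrho}\Delta_k'+\kappa\sum_{j<n}\tilde J_jZ_j .
\]

For fixed $n$, the summands of $Z_n$ are martingale differences in $\CH$ of norm $\lesssim\kappa D$. By \eqref{xi}, \eqref{jumps}, \eqref{prop} and \eqref{conv}, their conditional second moments have sum $\lesssim\kappa\Sigma^2/(1+t_n)$. As $\kappa\tau\le C$, inequality \eqref{pinelis} gives, outside a discarded event,
\begin{equation}\label{Zbound}
\max_n\sqrt{1+t_n}\,\|Z_n\|\lesssim\frac{\Sigma}{\sqrt N},\qquad\text{and hence}\qquad\tn Z\lesssim\sqrt{\tau/N}\,\Sigma\lesssim\ell .
\end{equation}

For $M_n$ we exchange the order of summation:
\[
M_n=\sum_{k<n\wedge\varrho}\Big(\Delta'_k+\kappa\sum_{k<j<n}\tilde J_jU_{j,k+1}\Delta_k\Big).
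\]
The operators $\tilde J_j$ depend only on the initialization, so these summands are again martingale differences. By \eqref{prop}, their norms $[\,\cdot\,]$ are $\lesssim[\Delta'_k]+\|\Delta_k\|_-$. These are $\lesssim\kappa D$, and their conditional second moments have sum $\lesssim\kappa\Sigma^2$. Apply \eqref{pinelis} once with the inner product $(\cdot,\cdot)_N$, and once for each particle. Outside a discarded event,
\begin{equation}\label{Mbound}
\max_n\,[M_n]\lesssim\Sigma/\sqrt N\le\zeta .
\end{equation}

\subsection{Proof of \eqref{fl1}}

Let $e_k=r_k-\hat r_k-Z_k$, so that $e_0=0$. Fix an index $n$ with $1\le n\le\varrho$. By \eqref{hatr} and \eqref{doob}, for $k<n$ and $m\le n$,
\begin{gather}
e_{k+1}=(I-\kappa\bar K_k)e_k+\kappa F_k,\qquad F_k=-(K_k-\bar K_k)r_k+(\bar K_k-A)z_k+q_k-d_k,\label{eeq}\\
v_m-\hat v_m=\kappa\sum_{k<m}\big((J_k-\tilde J_k)r_k+\tilde J_ke_k\big)+M_m.\label{veq}
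\end{gather}
In this subsection, path norms are taken up to index $n$, and up to index $n-1$ for $F$. Put
\[
E_m=\max_{k\le m}\,[v_k-\hat v_k],\qquad \chi=\eps\Lambda E_{n-1}+\Lambda^2/\sqrt N .
\]
Since $E_{n-1}\le D$, we have $\chi\le2N^{-\eta}$. By \eqref{lip}, \eqref{init}, \eqref{hatv} and $\eps\delta=N^{-1/2}$,
\[
[J_k-\tilde J_k]+\|K_k-\bar K_k\|_\pm\lesssim\chi\qquad(k<n).
\]
By \eqref{zbound} and \eqref{Zbound}, $\tn r\lesssim\ell+\tn e$. By Lemma \ref{derivs} and \eqref{zbound},
\[
\tn{(\bar K-A)z}_*\lesssim\eps\Lambda D\cdot\delta\Lambda\le\zeta .
\]
Altogether, $\tn F_*\lesssim\chi(\ell+\tn e)+\zeta$. Lemma \ref{linear} and absorption give $\tn e\lesssim\chi\ell+\zeta$.

Now \eqref{veq}, \eqref{L1} and \eqref{Mbound} give
\[
E_n\lesssim\chi\tn r+\tn e+\zeta\lesssim\chi\ell+\zeta\le\eps\Lambda\ell\,E_n+2\zeta .
\]
By \eqref{small} the first term on the right can be absorbed. We conclude that
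\begin{equation}\label{closed}
E_n+\tn e\lesssim\zeta,\qquad \sqrt{1+t_n}\,\|r_n-\hat r_n\|\lesssim\zeta ,
\end{equation}
with constants that do not depend on $n$. By \eqref{zeta}, both quantities in the definition of $\varrho$ are smaller than $D$ at index $n$. So $n=\varrho$ is impossible. Hence $\varrho=\infty$, and \eqref{closed} holds for all $n$.

Since $r_n-\hat r_n=-(g^N_n-H^\eps_{t_n}-z_n)$, this proves \eqref{fl1} at the times $t_n$. Between these times $h^N$ is constant, while $\hat r_t$ changes by $\lesssim\kappa D/(1+t)$. So \eqref{fl1} holds for all $t\le\tau$.

\subsection{Proof of \eqref{fl2}}

We discard two more events that concern the initialization. By \eqref{pinelis}, applied in the norm $\|\cdot\|_-$ and on the real line, we may assume that for all $r\in\CH$ and all $n$
\begin{gather}
\big|\ip{\nabla f\cdot\nabla V_r,\mu^N_0-\mu_0}\big|\lesssim\frac{\Lambda}{\sqrt N}\|r\|_+,\label{f1}\\
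\Big|\frac1{\eps N}\sum_i\big(f(\theta^i_0+\eps\bar v_n^i)-f(\theta^i_0)\big)-\frac1\eps\ip{f,\bar\mu^\eps_{t_n}-\mu_0}\Big|\lesssim\frac{\Lambda D}{\sqrt N}\le\zeta .\label{f2}
\end{gather}
Here we used \eqref{lev} and $\sup|u_t|\lesssim\Lambda D$, respectively.

By \eqref{hatv} and \eqref{closed}, $[v_n]+[\bar v_n]\lesssim D$ and $[v_n-\bar v_n]\lesssim\delta\Lambda+\zeta$. Taylor's formula and the Cauchy--Schwarz inequality give
\begin{equation}\label{f3}
\Big|\frac1{\eps N}\sum_i\big(f(\theta^i_n)-f(\theta^i_0+\eps\bar v^i_n)\big)-\big(\nabla f(\theta_0),v_n-\bar v_n\big)_N\Big|\lesssim\eps D(\delta\Lambda+\zeta)\lesssim\zeta .
\end{equation}
Let $I_n=\int_0^{t_n}z_s\,ds$. Then $\|I_n\|_+\lesssim\delta\Lambda$ and $\|I_n-\kappa\sum_{k<n}z_k\|_+\lesssim\kappa\delta\Lambda$. Also $[\tilde J_k-\tilde J_0]\lesssim\eps\Lambda D$. So \eqref{hatv} and \eqref{closed} imply
\[
[v_n-\bar v_n+\tilde J_0I_n]\lesssim\zeta+\eps\Lambda D\cdot\delta\Lambda\lesssim\zeta .
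\]
By \eqref{f1}, $(\nabla f(\theta_0),\tilde J_0I_n)_N$ differs from $\ip{\nabla f\cdot\nabla V_{I_n},\mu_0}$ by $\lesssim\delta\Lambda^2/\sqrt N\le\zeta$. Combining this with \eqref{f2} and \eqref{f3} proves \eqref{fl2} at the times $t_n$. Between these times its left side changes by $\lesssim\kappa D$. This proves Lemma \ref{fluct} and Proposition \ref{master}. \qed

\section{Proof of Theorem \ref{sharp}: Optimality of the Exponents}\label{A:sharp}

\subsection{Cases 1 and 2}

For $b>0$ let $\sigma_b(u)=\sigma(bu)/b$. As $b\to0$, it converges to $\sigma_0(u)=u$, with all derivatives, uniformly on compact sets. Fix $\beta>0$. In both cases we choose a point mass $\pi_N$ for which \eqref{sgd} becomes
\begin{equation}\label{rescaled}
\tilde g_k=\frac1{\beta N}\sum_i\tilde c^i_k\sigma_b(\tilde w^i_k),\qquad
(\tilde c,\tilde w)^i_{k+1}=(\tilde c,\tilde w)^i_k+\frac{b^2}N\,\beta(1-\tilde g_k)\big(\sigma_b(\tilde w^i_k),\ \tilde c^i_k\sigma_b'(\tilde w^i_k)\big),
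\end{equation}
with $b=b_N\to0$. We take $t_N=b^{-2}$.

\smallskip\noindent\emph{Case 1.} Take $b=\eps y_N/\beta$ and the data point $(b,y_N)$. Then \eqref{rescaled} holds with $(\tilde c,\tilde w)=(c,w)$ and $\tilde g=g^N/y_N$. Here $A=b^2(1+o(1))$, so $D_{t_N}\asymp y_N/b=\beta/\eps$. This gives the two claims about $D_{t_N}$.

\smallskip\noindent\emph{Case 2.} Let $b>0$ solve $\beta b^2=\eps(1+b)$. Take the data point $(1+b,1)$, and put $y_N=1$. Substitute
\[
(c^i,w^i)=\frac{W^i_0}{1+b}\,\big(b\tilde c^i,\ 1+b\tilde w^i\big).
\]
As $\sigma$ is odd and has period one, \eqref{rescaled} holds with $\tilde g=g^N$ and initial values $(\tilde c,\tilde w)=(0,1)$. Moreover $t_N\sim\beta/\eps$.

\smallskip
In both cases the initial values are uniformly bounded. With $\mathcal E=N^{-1}\sum_i\big((\tilde c^i)^2+(\tilde w^i)^2\big)$, we have $\tilde g_0\to0$ and $\mathcal E_0\to1$ in probability.

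The recursion \eqref{rescaled} is an Euler scheme with step $b^2/N$, and time $t_N$ corresponds to rescaled time $1$. In the maximum norm on $(\R^2)^N$, its vector field is Lipschitz on bounded sets, uniformly in $N$ and $b$. As $b\to0$ it converges, uniformly on bounded sets and in $N$, to the field with activation $\sigma_0$. Along the flow of the latter field,
\[
\tilde g'=(1-\tilde g)\mathcal E,\qquad \mathcal E'=4\beta^2(1-\tilde g)\tilde g .
\]
Thus $|1-\tilde g|$ is nonincreasing, the particles stay bounded on $[0,1]$, and $\mathcal E^2-4\beta^2\tilde g^2$ is conserved. Gr\"onwall's inequality gives $h^N_{t_N}/y_N\to\psi_\beta(1)$ in probability, where
\[
\psi_\beta'=(1-\psi_\beta)\sqrt{1+4\beta^2\psi_\beta^2},\qquad\psi_\beta(0)=0 .
\]

The same change of variables in \eqref{flow} shows that $\eps^jQ^j_{t_N}/y_N=\beta^jq_j(b)$. Here $q_j(b)$ is the coefficient $Q^j_1$ for the activation $\sigma_b$, the data point $(1,1)$ and the rescaled initial law. By \eqref{recursion}, it depends continuously on finitely many derivatives of $\sigma_b$ on a fixed compact set. So it converges, as $b\to0$, to a number $q_j$ that does not depend on $\beta$. Finally, $|\delta e^{-At_N}\CG^N|/y_N\le|\tilde g_0|\to0$. Therefore
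\[
\CR^\nu_{t_N}/y_N\ \longrightarrow\ \psi_\beta(1)-\sum_{j<\nu}q_j\beta^j\qquad\text{in probability}.
\]
The $q_j$ are the Taylor coefficients of $\beta\mapsto\psi_\beta(1)$ at zero, so they are the same in both cases. On $(0,\infty)$ this function is strictly increasing and bounded by one. Hence it is not a polynomial, and the limit is nonzero for some $\beta$. We let $c_*$ be its absolute value.

\subsection{Case 3}

We use Appendix \ref{A:sgd} with $\tau=\omega=1$, with constants $\Lambda$ and $D$, and with $\eta=(1-\gamma)/2$. Here $\CH=\R$ and $z=Z=0$, so $e_k=H^\eps_{t_k}-g^N_k$.

By the first estimate in \eqref{hatv} and by \eqref{closed}, $[v_k-\bar v_k]\lesssim N^{-1/2}$. Hence $|K_k-\tilde K_k|\lesssim\eps N^{-1/2}$. Next, $(\tilde K_k-\bar K_k)-(\tilde K_0-A)$ is an average of centered i.i.d.\ variables of size $\lesssim\eps$. By \eqref{pinelis} it is $\lesssim\eps N^{-1/2}$ as well. Moreover $|q_k|+|d_k|\lesssim1/N$, and uniformly in $k$ we have $\bar K_k\to A$ and $r_k-e^{-At_k}\to0$.

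Insert these estimates in \eqref{eeq}, and use \eqref{taylor} with $\nu(1-\gamma)>1/2$. We obtain
\[
\sqrt N\,\CR^\nu_1=\sqrt N(\tilde K_0-A)\int_0^1e^{-A(1-s)}e^{-As}\,ds+o_{\mathbb P}(1)
=\frac{e^{-A}}{\sqrt N}\sum_{i=1}^N\big(\tanh^2W^i_0-A\big)+o_{\mathbb P}(1),
\]
where $A=\E\tanh^2W_0$. The classical central limit theorem completes the proof. \qed

\end{document}
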